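\documentclass[runningheads]{llncs}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[bookmarks, bookmarksnumbered, linktocpage]{hyperref}

\begin{document}

\title{A Short Proof of the Convergence Rate of the One-Hop Transfer Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the One-Hop Transfer Algorithm}
\institute{}

\maketitle

\begin{abstract}
The transfer algorithm splits a swap among $N$ AMMs. Jiang and Wen~\cite{jiang-wen} showed that each round removes at least a fraction $\frac{3}{32\kappa N}$ of the objective gap, where $\kappa$ is the liquidity heterogeneity, so that $\mathcal{O}(N\kappa\log\frac{1}{\varepsilon})$ rounds give accuracy $\varepsilon$. We give a shorter proof that uses neither the optimal price nor the fact that the algorithm converges. It raises the fraction to $\frac{3}{2\kappa N}$, and the constant $\frac32$ is best possible.
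\end{abstract}

\section{Introduction}
When several Automated Market Makers (AMMs) trade the same pair of tokens, a seller can gain by splitting an order among them \cite{angeris,diamandis}. The transfer algorithm of Jiang et al.~\cite{jiang} computes the split on-chain by repeatedly moving input from the worst pool in use to the best pool. Jiang and Wen~\cite{jiang-wen} proved that it converges linearly, and later noted that their argument carries over to arbitrage \cite{continuation}. We know of no other proof of their theorem.

Their proof has four lemmas and compares each pool with the optimal price $\lambda^*$. It locates $\lambda^*$ as the limit of nested price intervals, which relies on the convergence proved in \cite{jiang}. It then bounds the objective gap from above by the $\ell_1$ distance to the optimum, bounds it from below by the squared $\ell_2$ distance using the optimality conditions, and links the two by Cauchy--Schwarz.

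In this paper, we compare each pool with the \emph{midpoint of the current donor and receiver prices}. All the steps just listed are then replaced by maximizing one scalar quadratic (Lemma~\ref{lemma:midpoint}), and the rate constant improves by a factor of $16$. The only other ingredient is the gain of one round (Lemma~\ref{lemma:gain}). That estimate and the ideas behind it are from \cite[Lemmas 1 and 3]{jiang-wen}. We reprove it without locating the point where the two prices cross.

The tools in Lemma~\ref{lemma:midpoint} are familiar in optimization. Maximizing a quadratic bound is the usual way to derive the Polyak--\L{}ojasiewicz inequality \cite{karimi}. Shifting all prices by a constant is standard in resource allocation \cite{xiao-boyd}, and the midpoint is implicit in the analysis by Ramesh et al.~\cite{ramesh} of greedy two-coordinate descent without sign constraints. The inequality of the lemma can also be deduced from the pyramidal width theory of Lacoste-Julien and Jaggi \cite[Eqn (5), Theorem 3, Section 3.1]{lacoste}. Our proof uses none of these results.

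Section~\ref{sec:background} describes the algorithm and Section~\ref{sec:main-result} contains the proof. Section~\ref{sec:examples} tests the constant and the initialization on two examples. Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Background} \label{sec:background}
The setting is that of \cite{jiang-wen}. An input $X>0$ is to be split among $N\geq2$ pools. Pool $i$ pays $E_i(x)$ for an input $x\in[0,X]$, where the \textit{trading function} $E_i$ is increasing and
\begin{equation*}
    0<\mu\leq-E_i''(x)\leq L.
\end{equation*}
\begin{definition}[Liquidity heterogeneity \cite{jiang-wen}]
    $\kappa\coloneqq L/\mu$.
\end{definition}
An \textit{allocation} is a vector $\mathbf{x}$ with $x_i\geq0$ and $\sum_ix_i=X$. The aim is to maximize its output $F(\mathbf{x})=\sum_iE_i(x_i)$. We call $p_i\coloneqq E_i'(x_i)$ the \textit{price} of pool $i$, so that a high price is good for the seller. Changing $x_i$ by $d$ moves $p_i$ in the opposite direction by at most $L|d|$, and Taylor's theorem gives
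\begin{equation} \label{eqn:taylor}
    p_id-\frac{L}{2}d^2\leq E_i(x_i+d)-E_i(x_i)\leq p_id-\frac{\mu}{2}d^2.
\end{equation}

As in \cite[Remark 1]{jiang-wen}, the algorithm is initialized \textit{greedily}: starting from empty pools, it hands out $X$ in one or more portions, each to a pool whose price is highest at that moment.

In each round, the \textit{receiver} $R$ is a pool of highest price, and the \textit{donor} $D$ is a pool of lowest price among those with $x_i>0$. Ties are broken arbitrarily. If $p_R=p_D$, nothing moves. Otherwise the algorithm moves from $D$ to $R$ the first amount $\delta$ in the list $\frac{x_D}{2},\frac{x_D}{4},\ldots$ that is \textit{legitimate}, meaning that the two prices do not cross:
\begin{equation} \label{eqn:legitimacy}
    E_R'(x_R+\delta)\geq E_D'(x_D-\delta).
\end{equation}
With price tolerance $\varepsilon$, the run is stopped once $p_R-p_D<\varepsilon p_R$. We ignore this test until Corollary~\ref{cor:termination}. In \cite{jiang-wen}, the same rules are written in terms of $P_i=1/p_i$.

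\section{Main result} \label{sec:main-result}
Let $\mathbf{x}^*$ be an optimal allocation. The \textit{objective gap} and the \textit{donor-receiver gap} of $\mathbf{x}$ are
\begin{equation*}
    h\coloneqq F(\mathbf{x}^*)-F(\mathbf{x}),\qquad g\coloneqq p_R-p_D\geq0.
\end{equation*}
Their values after $k$ rounds are written $h^{(k)}$ and $g_k$.

We first bound from below what a round gains.
\begin{lemma}[Gain of one round] \label{lemma:gain}
    Each round increases $F$ by at least $\frac{3g^2}{16L}$.
\end{lemma}
\begin{proof}
    The highest price never increases, during the initialization or afterwards: only a donor's price can rise, and by Eqn~\eqref{eqn:legitimacy} it does not pass the receiver's. When $D$ got its first input, the highest price was $E_D'(0)$. Hence
    \begin{equation} \label{eqn:donor}
        g\leq E_D'(0)-E_D'(x_D)\leq Lx_D.
    \end{equation}
    We may assume $g>0$. Put $t=\frac{g}{4L}$. The halving starts at $\frac{x_D}{2}\geq2t$. It never rejects an amount of at most $2t$, since such an amount moves each of the two prices by at most $\frac g2$. So $\delta\geq t$.

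    The output increases throughout the transfer, because the prices do not cross. Moving $\delta$ therefore gains at least as much as moving $t$, which by Eqn~\eqref{eqn:taylor} gains at least $gt-Lt^2=\frac{3g^2}{16L}$. \qed
\end{proof}
Next, we bound from above what is left to gain.
\begin{lemma}[Midpoint lemma] \label{lemma:midpoint}
    Every allocation satisfies $h\leq\frac{Ng^2}{8\mu}$.
\end{lemma}
\begin{proof}
    Put $c=\frac{p_R+p_D}{2}$ and $d_i=x_i^*-x_i$. If $d_i\geq0$, we use $p_i\leq p_R$. If $d_i<0$, then $x_i>0$, so $p_i\geq p_D$. In both cases $(p_i-c)d_i\leq\frac g2|d_i|$. By Eqn~\eqref{eqn:taylor} and $\sum_id_i=0$,
    \begin{equation} \label{eqn:midpoint}
        h\leq\sum_i\left[(p_i-c)d_i-\frac{\mu}{2}d_i^2\right]\leq\frac12\sum_i\left(g|d_i|-\mu d_i^2\right)\leq\frac{Ng^2}{8\mu},
    \end{equation}
    since $gu-\mu u^2\leq\frac{g^2}{4\mu}$ for every real $u$. \qed
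\end{proof}
\begin{theorem}[Convergence rate] \label{thm:main}
    For every $k\geq0$,
    \begin{equation*}
        h^{(k)}\leq\left(1-\frac{3}{2\kappa N}\right)^{k}h^{(0)}.
    \end{equation*}
    In particular, $h^{(k)}\leq\varepsilon$ once $k\geq\frac{2\kappa N}{3}\ln\frac{h^{(0)}}{\varepsilon}=\mathcal{O}\left(N\kappa\log\frac1\varepsilon\right)$.
\end{theorem}
\begin{proof}
    The two lemmas give $h^{(k)}-h^{(k+1)}\geq\frac{3g_k^2}{16L}\geq\frac{3}{2\kappa N}h^{(k)}$. The first claim follows by induction and the second from $1-u\leq e^{-u}$. \qed
\end{proof}
\begin{remark}
    Since $\frac32>\frac3{32}$, this contains \cite[Theorem 1]{jiang-wen}. As there, the $\mathcal{O}$ notation suppresses a factor inside the logarithm that does not depend on $\varepsilon$.
\end{remark}
It is remarked in \cite{jiang-wen} that the same rate holds for the price tolerance. Here is an explicit form.
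\begin{corollary}[Termination] \label{cor:termination}
    With price tolerance $0<\varepsilon\leq1$, the algorithm stops after at most $1+\frac{4\kappa N}{3}\ln\frac{5\kappa}{\varepsilon}$ rounds.
\end{corollary}
\begin{proof}
    By Eqns~\eqref{eqn:midpoint} and \eqref{eqn:donor} and $\sum_i|d_i|\leq2X$, we have $h^{(0)}\leq g_0X\leq LX^2$. In any allocation, some pool $i$ holds at most $\frac X2$, so $p_R\geq E_i'(X)+\frac{\mu X}{2}\geq\frac{\mu X}{2}$. If the run continues after $k$ rounds, then $g_k\geq\frac{\varepsilon\mu X}{2}$, and by Lemma~\ref{lemma:gain} and Theorem~\ref{thm:main},
    \begin{equation*}
        \frac{3\varepsilon^2\mu^2X^2}{64L}\leq\frac{3g_k^2}{16L}\leq h^{(k)}\leq e^{-\frac{3k}{2\kappa N}}LX^2.
    \end{equation*}
    As $\frac{64}{3}<25$, this gives $k\leq\frac{4\kappa N}{3}\ln\frac{5\kappa}{\varepsilon}$. \qed
\end{proof}

\section{Examples} \label{sec:examples}
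We first show that no constant larger than $\frac32$ works in Theorem~\ref{thm:main}. Let $N$ be even, $X=\frac N2$ and $0<\eta<\frac12$. Give $\frac N2$ pools the trading function $Nx-\frac{x^2}{2}$ and the others $(N-\eta)x-\frac{x^2}{2}$, so that $\kappa=1$. Greedy initialization with unit portions puts one unit in each pool of the first kind, and $g=1-\eta$.

Moving $t$ from a pool of the first kind to one of the second gains $gt-t^2$, and is legitimate exactly when $t\leq\frac g2$. Moving $\frac g2$ in each of $\frac N2$ disjoint pairs equalizes all prices, so $h^{(0)}=\frac{Ng^2}{8}$. The first round rejects $\frac12$ and accepts $\frac14$. Therefore
\begin{equation*}
    \frac{h^{(0)}-h^{(1)}}{h^{(0)}}=\frac{4g-1}{2Ng^2}\longrightarrow\frac{3}{2N}\qquad\text{as }\eta\to0.
\end{equation*}

Next, some condition on the initialization is necessary. Let $N=3$, $X=1$ and $E_i(x)=2ix-\frac{x^2}{2}$. The three prices stay in $[1,2]$, $[3,4]$ and $[5,6]$, so $\mathbf{x}^*=(0,0,1)$. From the uniform allocation, pool $1$ is never emptied. It is thus the donor in every round, pool $3$ is always the receiver, and $x_2=\frac13$ forever.

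\section{Discussion} \label{sec:discussion}
The proof of Lemma~\ref{lemma:midpoint} uses nothing about $\mathbf{x}^*$ except that it is an allocation. Pools that are empty at the optimum therefore need no separate treatment. For such a pool, the relations $E_i'(x_i^*)=\lambda^*$ and $|p_i-\lambda^*|\leq g$ used in \cite[Lemmas 2 and 4]{jiang-wen} can fail, since $E_i'(0)$ may lie far below $\lambda^*$.

The initialization enters only through Eqn~\eqref{eqn:donor}. The results thus hold for any start in which every nonempty pool has $E_i'(0)\geq\max_jp_j$.

Finally, our sharpness example concerns one round with $\kappa=1$. It does not bear on the suggestion of \cite{jiang-wen}, based on their experiment, that long runs depend on $\kappa$ much more weakly than the bound does.

\end{document}
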